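# The Speed of Incremental Compression in the Presence of a Random Table

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental compression seeks a description layer by layer, in the hope that the search costs of the layers add rather than multiply. We determine how far this hope is justified for stacks of $k$ time-bounded autoencoders of $b$ bits each. The machine is any efficient universal machine with access to a table of random bits. We assume that the table is at least polynomially longer than the time limit of a layer, that $b$ exceeds a multiple of the logarithm of that limit, and that a layer may save a large multiple of $b$ bits.

If the layers and the table are jointly incompressible up to $\delta$ bits, $1\le\delta\le k$, one algorithm finds a description at least as short as the stack in time $2^{O(b(\delta+\log k))}$. Almost all stacks are therefore compressed in time $2^{O(b\log k)}$, whereas universal search needs $2^{\Omega(bk)}$. The exponent is optimal up to a constant factor for every such $\delta$, provided that the table is exponentially long or exponentially secure pseudorandom generators exist. For exponentially long tables we also show that the worst-case speed-up is a square root, and that the result for almost all stacks requires fast descriptive maps.

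**Keywords:** Incremental compression · Universal search · Algorithmic complexity · Randomness deficiency · Average-case complexity

## 1 Introduction

Universal induction reduces learning to finding short programs for the data. Its main obstacle is time: universal search [3] pays a factor of two for every bit of the program. Yet long programs are usually composed of short ones, and one would like to pay for the parts separately.

Franz [1] proposed a general way of doing so, building on [4]. A *feature* generates the data from a shorter string, a *descriptive map* computes that string from the data, and the search is repeated on the result. He argued that shortest features are incompressible and pairwise orthogonal, and that the cost of the search should be a sum over the layers instead of a product. Whether this survives limits on computation was left open.

The later theory [2] supplies an algorithm, ALICE, whose time bound for reaching a given stack is again a product. Greedy search avoids the product, but need not reach a comparably short description. On the negative side, time-bounded complexity and compression are hard on average if one-way functions exist [6, 7]. Silva [5] proves exponential lower bounds for searches that see only the scores of candidates. These results do not determine what is gained when every layer has a fast inverse.

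The present paper answers this question for machines that can consult a table of random bits too long for a single layer to read. The layers are arbitrary short, fast, invertible programs and may use the table in any way. Under the parameter conditions (2.1), the time needed for $k$ layers of $b$ bits is as follows.

| Stacks | Time | The lower bound assumes |
|---|---|---|
| Incompressible up to $\delta$ bits, $1\le\delta\le k$ | $2^{\Theta(b(\delta+\log k))}$ | long table or secure generator |
| All but a fraction $1/k$ | $2^{\Theta(b\log k)}$ | long table or secure generator |
| All ($k$ even) | $2^{bk/2\pm O(b+k)}$ | long table |
| A constant fraction, if descriptive maps may be slow | $2^{\Omega(bk)}$ | long table |

The upper bounds need only a table of polynomial length and no unproven assumption. To our knowledge, they are the first guarantees for general incremental compression whose exponent is sublinear in the depth. They also connect the two themes of [1]: joint incompressibility of the layers yields speed, while pairwise orthogonality does not.

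Several tools are borrowed. Hashing through an expander and a random table is due to Siegel [8]. Observing and collecting the oracle queries of a program comes from cryptography [11, 12], as do arguments that compress a random table [10] and the meet-in-the-middle search [13].

## 2 Preliminaries

Strings are binary, $\epsilon$ is the empty string, $l(x)$ is the length of $x$, and logarithms have base 2. A machine takes a program and an input. It can also query single bits of a read-only *table* $z\in\{0,1\}^N$ by writing their addresses.

We fix any *efficient universal machine* $U$. This means that every machine $V$ has a header $h_V$ such that $U$ with program $h_Vu$ simulates $V$ with program $u$, with polynomial slowdown and the same table queries.

Four parameters are available to all computations: the depth $k$, the program length $b$, the largest growth $m$ allowed in one layer, and the time limit $t$. Put $n=km$. Throughout, $N$ is a multiple of $m$ and

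$$k\ge c,\qquad t\ge n^c,\qquad b\ge c\log t,\qquad m\ge cb,\qquad t^5\le N\le 2^t. \tag{2.1}$$

Thus a layer has time to process its input, but not to try all programs or read the whole table. The theorems involve a constant $C$, and $c$ is chosen sufficiently large after $C$. Both depend only on $U$ and, where one is used, on the pseudorandom generator.

Prefix complexity $K$ [14] is always conditional on $k,b,m,t,N$. We use the Chernoff bound in the following form. If each of $R$ events has probability at least $p$ given the past, then fewer than $pR/2$ occur with probability at most $e^{-pR/8}$.

## 3 An Example

Consider a feature that adds a key $u$ modulo 2 to the first bits of $y$ and then appends $m$ zeros. Every guess of $u$ gives a valid compression step, and all guesses save the same number of bits. A wrong guess may be noticed only many layers later. In the meantime the guesses multiply.

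A layer that appends a checksum, $y\mapsto yH(y)$, appears to stop this, since only the right guesses should uncover a correct checksum. But the machine is universal. Some candidate programs alter $y$ and recompute $H$, so correct checksums are abundant.

The table makes the difference visible. If $H(y)$ depends on table entries selected by $y$, then a program that recomputes it has to read them. A program that merely uncovers it does not. If the selection also depends on a key held by the checksum layer, the true layers above it will rarely read those entries. A random stack contains such layers at a constant rate, because their code has constant length apart from the key.

## 4 Definitions

**Definition 1 (Layers).** A program $a\in\{0,1\}^b$ defines a **feature** $f_a(y)=U(a,0y)$ and a **descriptive map** $f'_a(x)=U(a,1x)$, each limited to $t$ steps. It is a **layer** from $y$ to $x$ if

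$$f_a(y)=x,\qquad f'_a(x)=y,\qquad l(y)+b<l(x)\le l(y)+m. \tag{4.1}$$

If $d$ successive layers lead from $y$ to $x$, their descriptive maps form a **descent** from $x$ to $y$. These layers and $y$ form an **incremental description** of $x$ of length $db+l(y)$.

The strict inequality is the compression condition of [1], with both maps charged. We do not require the features to be shortest ones.

**Definition 2 (Stacks).** A **stack** is a sequence $\mathbf a=(a_1,\dots,a_k)$ in which $a_i$ is a layer from $y_{i-1}$ to $y_i$, starting at $y_0=\epsilon$. It generates $x=y_k$. Let $v_i$ be the number of programs that are layers from $y_{i-1}$. A **random stack** is obtained by choosing $z$ uniformly and then each $a_i$ uniformly among these $v_i$ programs.

**Definition 3 (Deficiency).** The **deficiency** of a table and a stack is

$$\Delta(z,\mathbf a)=N+\sum_{i=1}^k\log v_i-K(z,\mathbf a). \tag{4.2}$$

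It vanishes, up to a constant, when the table and the choices of layers are incompressible and jointly orthogonal. It is the usual randomness deficiency [14] for the distribution of Definition 2. Kraft's inequality and Shannon–Fano coding give

$$\Pr[\Delta>\delta]\le2^{-\delta},\qquad \Delta(z,\mathbf a)\ge-\log\Pr[B]-K(B)-O(1)\quad\text{for }(z,\mathbf a)\in B. \tag{4.3}$$

We shall use a fixed finite number of special kinds of programs. By universality, each can be written as a **header** of a common constant length $c_0$, followed by a **key** of $\lambda=b-c_0$ bits. Put $\gamma=2^{-c_0}$.

## 5 Efficiency for Incompressible Stacks

All proofs are given in the appendix.

**Theorem 1 (Incompressibility yields speed).** Assume (2.1). There is a deterministic algorithm with the following property. Let $x$ be generated by a stack with $\Delta(z,\mathbf a)\le\delta$, where $1\le\delta\le k$. Given $x$ and access to $z$, the algorithm finds, for every $1\le j\le k$, an incremental description of length at most $jb+l(y_{k-j})$ within

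$$2^{Cb(\delta+\log j)} \tag{5.1}$$

steps. In particular, it reaches length at most $kb$ within $2^{Cb(\delta+\log k)}$ steps. Moreover, if $\delta\le k/C$, then $K(x\mid z)\ge kb/C$.

With $\delta=\log k$, this covers all but a fraction $1/k$ of random stacks. The last assertion shows that the description found is shortest up to a constant factor. It also shows that universal search needs $2^{\Omega(bk)}$ steps on the same strings.

The algorithm rests on the following case of a theorem of Guruswami, Umans and Vadhan [9]. For $1<J\le2^\nu$ there is a bipartite graph with left side $\{0,1\}^\nu$, left degree $D=O((\nu\log J)^2)$, and at most $D^2J^2$ right vertices, in which every left set $W$ of size at most $J$ has at least $\frac78D|W|$ neighbors. Neighbors are computable in time polynomial in $\nu$.

Take $\nu=\lambda+n$ and $J=t^2$, so that $2\le D\le t$. Cut the table into **cells** of $m$ bits. For each length $0,\dots,n$, reserve a separate set of cells as a copy of the right side. By (2.1), these copies fit into the table.

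A **pair** $w=(\kappa,y)$ consists of a key and a string of length at most $n$. Let $\Gamma(w)$ be the set of neighbors of $\kappa y0^{n-l(y)}$ in the copy reserved for length $l(y)$. The **tag** $H(w)$ is the bitwise sum modulo 2 of these cells. A set $S$ of cells **covers** $w$ if $|S\cap\Gamma(w)|\ge D/4$.

**Lemma 1.** A set $S$ of fewer than $t^2/8$ cells covers at most $8|S|$ pairs.

The **signature** with key $\kappa$ is the special program whose feature is $y\mapsto yH(\kappa,y)$. Its descriptive map deletes the last $m$ bits and reads no cells. Every signature is a layer from every string of length at most $n-m$. Hence $2^\lambda\le v_i\le2^b$, and each layer of a random stack is a signature with conditional probability at least $\gamma$.

The **reads** of a descent are the cells read by its descriptive maps. Cells read by its features, when (4.1) is checked, are not included.

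**Procedure Search$(h)$.** Put $R=8h/\gamma$, $Q=\{x\}$ and $S=\varnothing$. Repeatedly examine all descents of at most $\min(R,k)$ layers from strings in $Q$, and apply the following rules until neither applies.

1. If a descent contains a signature whose pair $(\kappa,y)$ is covered by $S$, and $y\notin Q$, add $y$ to $Q$.
2. If a descent contains $h$ signatures whose pairs are covered neither by $S$ nor by the reads of that descent, add to $S$ those reads and all cells of the first $h$ such pairs.

Finally, compute shortest paths from $x$ along all layers examined, and output the shortest incremental description obtained.

The algorithm of Theorem 1 runs Search$(h)$ for $h=1,2,\dots$, up to the first $h$ with $R\ge k$. Each use of rule 2 predicts more table bits than it takes to specify the descent. An incompressible table permits this only rarely.

**Lemma 2 (The search stays narrow).** If $\Delta(z,\mathbf a)\le k$ and $h\le k$, then Search$(h)$ uses rule 2 fewer than $3n$ times, its set $S$ covers fewer than $t^2$ pairs, and it stops within $t^{O(1)}2^{Rb}$ steps.

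It remains to see that the true stack is not lost. Call one of its signatures **spoiled** if its pair is covered by the reads of the full descent $y_k,\dots,y_0$.

**Lemma 3 (Few signatures are spoiled).** A random stack has at least $g$ spoiled signatures with probability at most $2^{-g}+e^{-k}$.

## 6 Limits of the Speed-up

A **$T$-bounded compressor** is a program of length at most $T$ that runs for at most $T$ steps on input $x$. It **compresses $x$ to length $\Lambda$** if it outputs a program of length at most $\Lambda$ that prints $x$ within $T$ steps. Both programs may query the table. Neither has to be incremental.

The table is **long** if $N\ge4^n$. A **secure generator** is a function $G(u,n)\in\{0,1\}^n$, computable in time polynomial in $l(u)+n$, with the following property for some $\theta>0$. For all large $s$ and all $n\le2^{\theta s}$, no circuit of size $2^{\theta s}$ distinguishes $G(u,n)$, for uniform $u\in\{0,1\}^s$, from uniform bits with advantage greater than $2^{-\theta s}$.

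**Theorem 2 (Optimality of the exponent).** Assume (2.1), and suppose that the table is long or a secure generator exists.

1. For every $1\le\delta\le k$ and every $2^{b(\delta+\log k)/C}$-bounded compressor, there are a table and a stack with $\Delta\le\delta$ and $l(x)\ge n/C$ on which it fails to compress $x$ to length $l(x)/2$.
2. On a random stack, a $k^{b/C}$-bounded compressor reaches length $l(x)/2$ with probability $O(1/k)$.

Under these assumptions, the additive cost $t^{O(1)}k2^b$ is therefore unattainable even for typical stacks. Their compressibility follows a power law in the available time.

**Corollary 1 (Power law).** Under the assumptions of Theorem 2, let $c\le j\le k$. For a random stack, each of the following holds with probability at least $1-2/j$.

1. The algorithm of Theorem 1 saves at least $jm/C$ bits within $j^{2Cb}$ steps.
2. A given $j^{b/C}$-bounded compressor fails to save $2jm$ bits.

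In this range, time $T$ buys a saving of $mT^{\Theta(1/b)}$ bits.

**Theorem 3 (The worst case is a square root).** Assume (2.1) and let $k$ be even. For every string generated by a stack, some stack generating it can be found in $t^{O(1)}2^{bk/2}$ steps.

If the table is long, every $2^{bk/2-b-Ck}$-bounded compressor fails, for some table and stack, to reach length $l(x)/5$. The stack can be chosen so that $K(a_i,a_j\mid z)\ge2b-O(\log k)$ for all $i\ne j$.

The hard stack thus has incompressible, pairwise orthogonal layers, up to $O(\log k)$ bits. Our last theorem shows that signatures alone do not explain Theorem 1. The speed of the descriptive maps is essential.

**Theorem 4 (Descriptive maps must be fast).** Assume (2.1) and a long table. Remove the time limit on descriptive maps from Definitions 1 and 2, keeping it for features. Then every $2^{bk/C}$-bounded compressor fails to reach length $l(x)/2$ on a random stack with probability at least $1/C$.

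## 7 Discussion

In the model studied here, incremental compression achieves most of the speed-up proposed in [1]. For almost all stacks, the search costs multiply only within windows of $O(\log k)$ layers. Each bit of deficiency lengthens the window by a constant number of layers, and the lower bounds show that this dependence is necessary.

Two limitations matter. First, the constant $C$ is exponential in the length of a signature header. Theorem 1 concerns typical programs of a universal machine, and does not assert that natural data contain signatures. Second, the proof needs the table, which may be regarded as part of the machine or as an incompressible, read-only part of the data. Whether almost all stacks can be compressed this quickly without a table remains open.

## A Proofs

A random stack can be sampled as follows. Draw independent uniform programs, called **proposals**, and test each against (4.1) on the current string. Apply those that pass, until $k$ have been accepted. A test makes at most $2t$ queries. Every signature passes, so $L=8k/\gamma$ proposals suffice except with probability $e^{-k}$.

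*Proof (Lemma 1).* Otherwise take a set $W$ of $8|S|+1\le t^2$ covered pairs. Different lengths use disjoint cells, so the pairs in $W$ have at least $\frac78D|W|$ cells in total. Each has at most $\frac34D$ cells outside $S$. Hence $\frac78D|W|\le|S|+\frac34D|W|$, which gives $|W|\le8|S|$, a contradiction. □

*Proof (Lemma 2).* Coding $\mathbf a$ according to its distribution given $z$ shows that

$$K(z)\ge N-k-O(1). \tag{A.1}$$

One use of rule 2 adds at most $kt+kD\le2kt$ cells. During the first $3n$ uses we therefore have $|S|\le6nkt<t^2/8$. By Lemma 1, $S$ covers fewer than $t^2$ pairs.

Suppose that $3n$ uses occur. We describe $z$ to a reader who, after each use, knows $S$ and the contents of its cells. First write $h$ and $x$, using $n+O(\log k)$ bits. Then write the following for each use.

- The starting string of the descent. It is $x$ or belongs to a pair covered by $S$, so $b$ bits suffice.
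- The number of layers and their programs, in at most $(R+1)b$ bits.
- The contents of the unknown cells read by the descriptive maps, in order of first reading.
- For each of the $h$ selected pairs, the contents of all its unknown cells except the last.

After the third item, the reader knows every string of the descent. It can thus identify the selected pairs and read their tags from those strings. Each selected pair has fewer than $D/4$ cells in the old $S$ and fewer than $D/4$ among the reads, but at least $7D/8$ cells in total. It therefore has an unknown cell. The selected pairs have different lengths, so their cells are disjoint. Each omitted cell can now be recovered from the corresponding tag.

After the $3n$ uses, write all remaining cells. The description is self-delimiting, and each use saves at least

$$hm-(R+2)b\ge h(m-10b/\gamma)\ge1$$

bits. Thus $K(z)\le N-2n+O(\log k)$, contradicting (A.1).

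It follows that $|Q|\le t^2$ and that the rules are applied at most $t^2+3n$ times. Each examination of all descents, and the final shortest-path computation, takes $t^{O(1)}2^{Rb}$ steps. □

*Proof (Lemma 3).* We count outcomes consisting of $z$ and $L$ proposals for which the sampling finishes. Fix a set $I$ of $g$ proposal positions and all proposals outside $I$. Consider the outcomes in which every proposal in $I$ becomes a spoiled signature of the stack.

During the sampling, let $S$ be the growing set of cells read in tests of proposals that are not signatures. It eventually contains the reads of the full descent, and hence covers the pairs of all proposals in $I$. Since $|S|\le2Lt$, at most $16Lt$ pairs are ever covered. Order these pairs by the moment at which they become covered, breaking ties lexicographically. For each position in $I$, record the rank of its pair.

We claim that these ranks and $N$ further bits determine the outcome. Replay the sampling and write bits as follows.

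- When the test of a proposal outside $I$ reads an unknown cell, write its contents.
- When a proposal in $I$ is reached and its pair is already covered, the rank identifies its key. Write the unknown cells of the pair.
- When a proposal in $I$ is reached and its pair is not yet covered, write its tag. This lets the reader continue without the key. At the later moment when the pair becomes covered, its rank identifies it. Then write all its unknown cells except the last, which the tag determines.

In the third case, the pair has fewer than $D/4+1$ cells in $S$ at the moment it becomes covered. No other signature uses its cells, since every signature proposal is accepted and the lengths strictly increase. As $7D/8>D/4+1$, an unknown cell does exist. The tag therefore replaces exactly one cell.

Finally write all cells still unknown. Exactly $N$ bits have been written, and the reader has recovered $z$ and all keys in $I$. This proves the claim.

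Summing over $I$ and the other proposals bounds the probability by

$$\frac{L^g\,2^{(L-g)b}\,(16Lt)^g\,2^N}{2^{Lb+N}}=\left(\frac{16L^2t}{2^b}\right)^g\le2^{-g}.$$

Add $e^{-k}$ for the event that $L$ proposals do not suffice. □

*Proof (Theorem 1).* Let $h=\lceil C_1(\delta+\log j)\rceil$ for a large constant $C_1$, and let $R=8h/\gamma$. By Lemma 2, all runs up to this value of $h$ fit within (5.1). If $R\ge k$, one of these runs examines the whole stack directly. Assume therefore that $R<k$.

Let $B$ be the event that more than $h$ signatures are spoiled, or that some window of layers $s-R+1,\dots,s$, with $k-j<s\le k$ and $s\ge R$, contains fewer than $4h$ signatures. By Lemma 3 and the Chernoff bound,

$$\Pr[B]\le2^{-h}+e^{-k}+je^{-h}\le(j+2)2^{-h}.$$

The set $B$ is computable from $j$, $h$ and the parameters. By (4.3), its members have deficiency at least $h-O(\log j+\log h)$. This exceeds $\delta$ if $C_1$ is large enough, so our stack lies outside $B$.

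Consider the final state of Search$(h)$. Suppose that $y_s\in Q$, where $s>k-j$ and $s\ge R$. The true descent from $y_s$ to $y_{s-R}$ contains at least $3h$ unspoiled signatures. Its reads cover none of their pairs. Since rule 2 no longer applies, at least $2h$ of these pairs are covered by $S$. Since rule 1 no longer applies, $y_{i-1}\in Q$ for every signature layer $i$ in this window whose pair is covered by $S$.

Start at $s=k$, and repeatedly move to $i-1$ for the lowest such $i$. Eventually either $s\le k-j$, or $s<R$ and the descent from $y_s$ to $\epsilon$ is examined directly. In both cases, all true layers between $x$ and some $y_i$ with $i\le k-j$ have been examined. By (4.1), the output has length at most

$$(k-i)b+l(y_i)\le jb+l(y_{k-j}).$$

For the last assertion, take $j=k$ and $\delta\le k/C$, so that $R<k$. The walk above makes at least $\lfloor k/R\rfloor$ moves, each passing at least $2h$ covered signatures. The set $I$ of these layers therefore has size at least $\gamma k/8$.

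Given $x$, $z$ and $h$, one can recompute $S$. Each layer in $I$ is then specified by its position and its rank among the covered pairs, using at most $4\log t$ bits. Coding the other layers by their successive uniform distributions gives

$$K(z,\mathbf a)\le N+K(x\mid z)+4|I|\log t+\sum_{i\notin I}\log v_i+O(\log k).$$

Since $\log v_i\ge\lambda$, we obtain

$$K(x\mid z)\ge|I|(\lambda-4\log t)-\delta-O(\log k)\ge\gamma kb/32.\qquad\square$$

**Locks.** The next three results share one construction. If the table is long, let $G(u)$ be its $n$-bit block numbered $u$. Otherwise let $G(u)=G(u,n)$ be the secure generator. Let $P$ stand for a sequence of blocks $1u$ with $l(u)=\lambda$, and write $\bar P$ for the concatenation of their keys. Define four special features:

$$\begin{aligned}
\text{open}:&\quad y\mapsto0\,y\,0^{m-1},\\
\text{load}_u:&\quad y\mapsto1u\,y\,0^{m-\lambda-1},\\
\text{mask}:&\quad P\,0\,Y\mapsto P\,0\,\bigl(Y0^m\oplus G(\bar P)\bigr),\\
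\text{hide}_v:&\quad1u\,P\,0\,Y\mapsto P\,1(u\oplus v)\,0\,Y\,0^m.
\end{aligned}$$

Here $G$ is truncated to the required length, and open and mask ignore their keys. Each feature adds $m$ bits. On strings of the indicated form, each is inverted in polynomial time using its own key.

A **lock of size $r$** consists of $2r+2$ consecutive proposals: open, $r$ loads, mask, and $r$ hides. All of them are accepted. They turn $y$ into

$$P'\,0\,\bigl(y0\cdots0\oplus G(u)\bigr)\,0^{rm}, \tag{A.2}$$

where $u$ now denotes all $r\lambda$ loaded bits. If all keys are uniform, the hides make $\bar P'$ uniform and independent of $u$. The masked part has length

$$\ell=l(y)+(r+2)m-r(\lambda+1)-1\ge l(y)+rm/2+m+1. \tag{A.3}$$

**Lemma 4.** Under the assumptions of Theorem 2, there is a constant $\theta'>0$ such that the following holds. Condition on the headers of the $j$ proposals that follow the acceptance of layer $k-j$. Suppose that they contain a lock of size $r\ge1$, and put $s=r\lambda$. If $t^2\le T\le2^{\theta's}$, a $T$-bounded compressor reaches length

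$$\Lambda=l(y_{k-j})+rm/2-jb$$

with probability at most $1/k$. For a long table, $t^2\le T\le2^s/(9k)$ suffices.

*Proof.* Consider the following experiment with an input $Z\in\{0,1\}^n$. It samples the stack, except that at the lock it writes down (A.2) directly, with a fresh uniform $\bar P'$ and with $Z$ in place of $G(u)$. It then runs the compressor and its output, and accepts if length $\Lambda$ was reached. It rejects if more than $L$ unconditioned proposals are needed, which has probability at most $e^{-k}$.

For $Z=G(u)$ with uniform $u$, this reproduces the real process apart from that cutoff. The experiment makes at most $2(L+k)t+2T\le3T$ queries.

Replacing $G(u)$ by an independent uniform $Z$ changes the acceptance probability by at most $1/(3k)$. For a long table, choose $z$, $Z$ and $u$ independently, and compare the run on $z$ with the run on the table whose block $u$ is overwritten by $Z$. The second run has the real distribution. The runs agree unless the first reads block $u$, which has probability at most $3T2^{-s}\le1/(3k)$.

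For a generator, sample table entries when they are first read. The experiment is then a randomized circuit of size $T^{O(1)}$. For small enough $\theta'$, its advantage is at most $2^{-\theta s}\le1/(3k)$.

Now let $Z$ be uniform. Fix $z$, the sampling before the lock, and $P'$. In an accepting run, the first $\ell$ bits of $Z$ are determined by the output program and the layers above the lock, whose number is fixed and at most $j$. Hence at most $2^{\Lambda+1+jb}$ values of these bits permit acceptance. By (A.3), their probability is at most $2^{-m}$.

The total is at most $e^{-k}+1/(3k)+2^{-m}\le1/k$. □

We record two observations. First, (4.1) gives

$$\Lambda\ge l(x)-2jm. \tag{A.4}$$

Second, put $r_0=\lfloor\log j/(8c_0)\rfloor$ and let $j$ exceed a suitable constant. A given group of $2r_0+2$ proposals is a lock with probability $\gamma^{2r_0+2}\ge j^{-1/2}$. Considering disjoint groups gives

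$$\Pr[\,j\text{ proposals contain no lock of size }r_0\,]\le\exp\bigl(-\lfloor j/(4r_0)\rfloor j^{-1/2}\bigr)\le1/j. \tag{A.5}$$

*Proof (Theorem 2).* Take $j=\lfloor\gamma k/16\rfloor$. Except with probability $e^{-\gamma k/16}$, the first $k-j$ layers include at least $\gamma k/4$ signatures. This event is independent of the subsequent headers. When it occurs, $l(x)\ge\gamma n/4\ge4jm$, so (A.4) gives $\Lambda\ge l(x)/2$. Since $r_0\lambda=\Omega(b\log k)$, part 2 follows from Lemma 4 and (A.5).

For part 1, put $r=\max(r_0,\lfloor\gamma\delta/64\rfloor)$. Then $r\lambda=\Omega(b(\delta+\log k))$. If $r=r_0$, a lock of size $r$ occurs with probability at least $0.9$. Otherwise $2r+2\le\gamma\delta/16\le\gamma k/16$, so the lock fits among the $j$ proposals, and it occurs with probability at least $\gamma^{2r+2}\ge2^{-\delta/32}$.

Given a lock, Lemma 4 shows that with probability at least $0.9$ the compressor fails and $l(x)\ge\gamma n/4$. Such outcomes therefore have total probability at least $0.81\cdot2^{-\delta/32}>2^{-\delta}$. By (4.3), one of them has $\Delta\le\delta$. □

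*Proof (Corollary 1).* Except with probability $e^{-\gamma j/8}\le1/j$, the top $j$ layers contain at least $\gamma j/2$ signatures. Every layer saves a positive number of bits, so together they save at least $\gamma j(m-b)/2$. Part 1 follows from Theorem 1 and (4.3) with $\delta=\log j$. Part 2 follows from Lemma 4, (A.4) and (A.5). □

*Proof (Theorem 3).* List all sequences of $k/2$ layers from $\epsilon$ and all descents of $k/2$ layers from $x$. Each list has at most $2^{bk/2}$ entries. Sorting finds a common endpoint, and hence a stack.

For the lower bound, condition the first $k$ proposals to be a lock of size $r=k/2-1$. Apply Lemma 4 with $j=k$. Here $l(x)=n$ and $\Lambda=rm/2-kb\ge n/5$. Also $2^{r\lambda}/(9k)\ge2^{bk/2-b-Ck}\ge t^2$. The compressor therefore succeeds with probability at most $1/k$.

The keys are uniform and independent of each other and of $z$. By counting, the probability that some $i\ne j$ satisfy $K(a_i,a_j\mid z)<2\lambda-2\log k-2$ is at most $1/4$. Some outcome avoids both events. □

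*Proof (Theorem 4).* Give every pair $(\kappa,y)$ with $l(y)\le n-m$ its own $n$-bit block of the table. The **value** of the pair is the first $l(y)+m$ bits of that block. The **scrambler** with key $\kappa$ maps $y$ to this value, and its descriptive map searches for a preimage. Call it **clean** at $y$ if no other pair has the same value. A clean scrambler is a layer in the modified sense.

Fix $y$. Reveal the values of all pairs with other strings, and then those of the pairs $(\kappa,y)$ one at a time. Each of the latter repeats an earlier value with probability at most $2^{\lambda-m}$. Thus $n$ repetitions have probability at most $2^{(2\lambda-m)n}\le2^{-3n}$. The number of unclean keys is at most twice the number of repetitions. Except with probability $2^{-n}$, every $y$ therefore has at most $2n$ unclean keys.

Let $E$ be the event that both of the following hold:

- At least $\gamma k/8$ of the first $k-1$ layers are clean scramblers.
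- The top layer is a scrambler whose block $B$ was not read by the features below it.

For a table as above, each layer is a clean scrambler with conditional probability at least $\gamma/2$. The first condition therefore fails with probability at most $e^{-\gamma k/32}$. The second has conditional probability at least $(2^\lambda-2n-kt)/2^b\ge\gamma/2$. Hence $\Pr[E]\ge\gamma/3$.

Put $T=2^{bk/C}$. We encode each outcome $(z,\mathbf a)\in E$ on which the compressor succeeds.

Suppose first that the compressor or its output reads $B$. Write $x$, the time of the first such read, and the table bits read before it. The address reveals the top key and $y_{k-1}$. Write the rest of the table, omitting the $l(x)$ bits of $B$ that equal $x$. Then descend through the remaining layers. For each, write a flag saying whether it is a clean scrambler, and write its program only if it is not. A clean scrambler is determined by its output and $z$. The total length is at most

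$$N+kb-\gamma kb/8+k+\log T+O(\log n).$$

Suppose instead that neither reads $B$. Write $\mathbf a$, the output program, and the table bits read by the first $k-1$ features. These determine the address of $B$. Write all remaining table bits except the first $l(x)$ bits of $B$, which are recovered by running the output program. Since $l(x)\ge\gamma km/8$, the total length is at most

$$N+kb-\gamma km/16+O(\log n).$$

In both cases the code, including a bit to indicate the case, has at most $N+kb-\gamma kb/16$ bits. Signatures are still layers, so each outcome has probability at most $2^{-N-k\lambda}$. Success within $E$ therefore has probability at most $2^{c_0k-\gamma kb/16+1}\le\gamma/12$. The compressor fails with probability at least $\gamma/4$. □
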